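# Tight Bounds on the Best On-Demand Policy for the M/M/k Queue With Long Deterministic Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many systems run their servers *on demand*: a server shuts down exactly when it runs out of work, and servers are set up only for jobs that are already waiting. The standard on-demand policy starts every setup as early as it can. For the M/M/k queue with offered load $R=k\rho\ge100$, service rate $\mu$ and Deterministic setup time $\beta\ge100/\mu$, Williams, Wang and Harchol-Balter showed that this policy has average queue length of order $\mu\beta\sqrt R+1/(1-\rho)$.

Under the same assumptions, we find the smallest average queue length of *any* on-demand policy, up to an absolute constant factor. For example, if $k\ge R+\sqrt R$ and $\mu\beta\le R^{5/8}$, the optimum has order $(\mu\beta)^{4/5}\sqrt R$. For integer $R$ this remains true up to $\mu\beta=R^{5/2}$.

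Our lower bound covers all history-dependent and randomized on-demand policies that see neither job sizes nor future arrivals. It is attained by a two-threshold policy that knows the system parameters and starts its setups late. Thus postponing setups can reduce the average wait by an unbounded factor.

## 1. Introduction

### 1.1. What Are On-Demand Policies?

A system that switches its servers on and off needs a rule for stopping them and a rule for starting them. The simplest stopping rule shuts a server down when it finds the queue empty. The simplest starting rule launches a setup for each waiting job, as long as off servers remain. We call this combination *Eager*. It is also known as InstantOff or ON/OFF.

An *on-demand policy* keeps the stopping rule and never runs more setups than there are waiting jobs. Otherwise it may start and cancel setups as it likes. Eager runs the largest permitted number of setups at every moment.

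### 1.2. Why Does the Starting Rule Matter?

Postponing a setup is normally regarded as a way to save energy at the price of delay. With one server, raising the start-up threshold does lengthen the average queue. One might therefore expect Eager to minimize waiting among on-demand policies. We show that, with many servers and long Deterministic setups, it can be far from doing so.

### 1.3. Prior Art on Reducing the Harm of Deterministic Setups

**State of the art.** Building on Williams et al. (2022), Williams et al. (2025, Theorem 3) show that for $R\ge100$ and $\mu\beta\ge100$, Eager satisfies

$$\mathbb E[Q(\infty)]\asymp \mu\beta\sqrt R+\frac1{1-\rho}.\tag{1}$$

Here $\asymp$ means equality up to absolute constant factors. Their analysis treats $R$ as an integer.

**What was left open.** The same paper tries a gentler stopping rule, and finds that keeping up to $\sqrt R$ idle servers does not improve the order of (1). It also asks whether Eager's single-server optimality properties extend to many servers. We answer this question for the objective of average waiting time among on-demand policies.

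### 1.4. Our Results

For $R\ge100$, $\mu\beta\ge100$ and every $k>R$, Theorem 1 bounds the average queue length of every on-demand policy from below. Theorem 2 gives a policy, *Hold-and-Flush*, that matches the bound.

The answer is simplest when $R$ is an integer and $k\ge R+\sqrt R$. In terms of average waiting time, it reads

$$\text{Eager: }\ \Theta\!\left(\frac{\beta}{\sqrt R}\right),\qquad\text{best on-demand policy: }\ \Theta\!\left(\frac{1}{(\mu\beta)^{1/5}}\cdot\frac{\beta}{\sqrt R}+\frac\beta R\right).$$

Theorem 3 also finds, for a range of backlog levels, the smallest achievable fraction of time spent above that level.

### 1.5. Challenges and Our Approach

An arbitrary policy need not regenerate or have a steady state, so the lower bound cannot use a renewal cycle. It rests on two facts that hold for all on-demand policies. After a shutdown, no server turns on for time $\beta$. Between shutdowns, capacity cannot fall.

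The first fact forces occasional large backlogs. The second, through a test function that is monotone in the capacity, limits how long the queue can stay short between them.

### 1.6. Outline

Section 2 gives the model and Section 3 reviews related work. Section 4 states the results, and Section 5 reduces them to five lemmas. Sections 6 and 7 prove the lemmas, and Section 8 concludes.

## 2. Model: The M/M/k/Setup-Deterministic Queue Under On-Demand Control

**The queue.** Jobs arrive in a Poisson process of rate $k\lambda$ to a FCFS queue with $k$ servers. Service times are $\mathrm{Exp}(\mu)$. The load is $\rho=\lambda/\mu<1$, and the offered load $R=k\rho$ need not be an integer.

At time $t$ there are $Z(t)$ busy servers, $S(t)$ servers in setup, $Q(t)$ waiting jobs, and $N(t)=Z(t)+Q(t)$ jobs in total. The system starts empty, with all servers off.

**The setup dynamics.** A server that completes a job takes a waiting job if there is one. Otherwise it turns off, which we call a *shutdown*. A setup that runs for time $\beta$ without being canceled completes, and its server takes a waiting job. An on-demand policy starts and cancels setups subject to $S(t)\le\min(Q(t),k-Z(t))$.

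**Construction.** Potential departures come from independent rate-$\mu$ Poisson processes $\Pi_1,\dots,\Pi_k$. A point of $\Pi_i$ at time $t$ is a departure if $Z(t-)\ge i$. A policy may use the entire past and independent randomness, but not the future of the arrival or departure processes.

**The objective.** Write $\langle F\rangle_T=\frac1T\mathbb E\int_0^TF(t)\,dt$. Let $\underline F$ and $\overline F$ be its lower and upper limits as $T\to\infty$. For a policy with a steady state, Little's law gives the average waiting time as $\overline Q/(k\lambda)$.

**Some important constants.** Let $n_0$ be an integer nearest to $R$, and set

$$\delta=|R-n_0|,\qquad M=\min(k-R,\sqrt R),\qquad A=\mu\beta\sqrt R,\qquad B=\frac RM=\max\Big(\sqrt R,\frac{\rho}{1-\rho}\Big).$$

Since $k$ is an integer, $\delta\le M$. The right side of (1) has order $A+B$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

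## 3. Related Work

**Single server setup.** Welch (1964) analyzes the M/G/1 queue with setup times. Start-up thresholds go back to Yadin and Naor (1963).

**Multiserver setup.** For Exponential setups, Gandhi et al. (2013) and Phung-Duc (2017) analyze Eager exactly. Maccio and Down (2015) derive threshold structure for policies that trade energy against delay. For Deterministic setups, the closest works are the two papers of Williams et al., which analyze particular policies. Le-Anh and Phung-Duc (2026) simulate a batch-service variant. We know of no earlier bound that is tight over all starting rules.

**Ideas that we borrow.** Dividing time into epochs, and finding the capacity shortfall in the first long epoch through the product $\prod_j(1-j/R)$, are due to Williams et al. (2022, 2025). They use the mean of this shortfall. We exploit the chance that it is unusually small.

Deliberate waiting is known to reduce time averages in other models, including polling systems (Sarkar and Zangwill 1991, Cooper et al. 1998) and status updating (Sun et al. 2017). Hold-and-Flush uses the same renewal-reward principle of lengthening cheap cycles.

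## 4. Results

**Assumptions.** Throughout, $R\ge100$, $\mu\beta\ge100$ and $k>R$. Define

$$G=A^{4/5}B^{1/5}+B+\mu\beta+A\,(\delta/M)^{1/4}.$$

### 4.1. The Hold-and-Flush Policy

Let $n_1=\lceil R+M\rceil$, so that $n_0\le n_1\le k$. The policy has an integer parameter

$$q\ge4\max\big(B,\ \mu\beta,\ \sqrt{\mu\beta R}\big).\tag{2}$$

It issues two kinds of *requests*. At most one of each kind is open at a time.

| Request | Target | Opens when $N$ reaches | Closes when $N$ drops below |
|---|---|---|---|
| Hold | $n_0$ | $n_0+4q$ | $n_0$ |
| Flush | $n_1$ | $n_0+8q$ | $n_1$ |

When a request opens, it starts enough setups to raise $Z+S$ to its target. When it closes, its unfinished setups are canceled. No other setups are started.

### 4.2. Lower and Upper Bounds

**Theorem 1 (Lower Bound for All On-Demand Policies).** *If $R\ge100$ and $\mu\beta\ge100$, then every on-demand policy has $\underline Q\ge cG$.*

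**Theorem 2 (Matching Upper Bound).** *If $R\ge100$ and $\mu\beta\ge100$, then Hold-and-Flush with $q=\lceil4G\rceil$ is an on-demand policy with*

$$\overline Q\le CG\qquad\text{and}\qquad\overline S\le CM\min(1,G/A).$$

**Theorem 3 (Optimal Tail).** *Let $R\ge100$, $\mu\beta\ge100$, $B\le A$ and $0<y\le A/20$. Put $p(y)=A^3(R+\delta y)/(My^4)$. Every on-demand policy has*

$$\liminf_{T\to\infty}\langle\mathbf 1\{N>R+y\}\rangle_T\ge c\min(1,p(y)).$$

*If also $y\ge50\mu\beta$, then for a suitable $q$ depending on $y$, the corresponding upper limit under Hold-and-Flush is at most $C\min(1,p(y))$.*

**Discussion of bounds.** When $k\ge R+\sqrt R$,

$$G\asymp(\mu\beta)^{4/5}\sqrt R+\mu\beta\big(1+\delta^{1/4}R^{3/8}\big).$$

The second term arises because servers come in whole units. The first term dominates if $\mu\beta\le R^{5/8}$, or if $R$ is an integer and $\mu\beta\le R^{5/2}$. In those ranges Hold-and-Flush also wastes little power: no server idles, and on average only $O((\mu\beta)^{-1/5}\sqrt R)$ servers are in setup.

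For integer $R$ and $k\ge R+\sqrt R$, comparison with (1) shows that Eager is worse than optimal by a factor of order $\min((\mu\beta)^{1/5},\sqrt R)$. We have not optimized constants, so this comparison concerns large parameters. Policies that let servers idle, such as keeping all of them on, fall outside Theorem 1.

## 5. Key Ideas and Techniques

### 5.1. Initial Steps

Rescale time so that $\mu=1$, and let $X=N-R$. The drift of $N$ is the *deficit* $R-Z$. Since $Q=X+(R-Z)$,

$$\langle Q\rangle_T=\langle X\rangle_T+\mathbb E[N(T)]/T.\tag{3}$$

After any stopping time, the increment of $N$ is its integrated drift plus a martingale $\xi$. If $Z\le2R$ throughout, then

$$\mathbb E[\xi(t)^2]\le3Rt,\qquad\Pr\Big(\sup_{u\le t}|\xi(u)|\ge a\Big)\le\frac{3Rt}{a^2}.\tag{4}$$

### 5.2. Key Idea: Prolong the Lucky Rounds

An *epoch* is the interval between consecutive shutdowns, with the first epoch starting at time $0$. Its deficit is the value of $R-Z$ at its start. An epoch is *long* if it lasts more than $\beta$, possibly forever, and *short* otherwise.

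We group epochs into *rounds*, each consisting of zero or more short epochs followed by one long epoch. Let $L$ be the deficit of the long epoch, and let $\sigma$ be its starting time plus $\beta$. Every epoch starts with $Q=S=0$, so no setup completes in a round until after $\sigma$.

The following heuristic explains the exponent when $M=\sqrt R$ and $\delta=0$.

- Typically $L$ has order $\sqrt R$. The backlog then grows to order $A$, at a total cost of order $A\beta$.
- With probability of order $(q/A)^2$ the round is lucky: $L\le q/\beta$, and the backlog is only of order $q$.
- Eager drains this small backlog quickly, which brings on the next costly round. With exactly $R$ servers, the backlog would instead stay of order $q$ for time $q^2/R$.

Holding in this way gives an average queue length of about $q+A\beta\big/\big[(q/A)^2q^2/R\big]$. This is smallest at $q\asymp\beta^{4/5}\sqrt R$.

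### 5.3. Statement of Five Main Lemmas

For a level $q$, define

$$H=\frac{q^2}{R+\delta q},\qquad U=\beta+\mathbf 1\{q\ge\beta/40\}\,\frac{q^2}{A^2}\,H.$$

The first three lemmas hold for every on-demand policy. All statements about a round are conditional on the history at its start.

**Lemma 1 (Every Round Risks a Large Backlog).** *Suppose $B\le A$. With probability at least $c$, a round spends time at least $cA/M$ with $X>A/20$.*

**Lemma 2 (Upper Bound on Time With a Small Backlog).** *Let $\sqrt{R\beta}\le q\le A$, and fix $T$. If $I$ is the part of a round that lies in $[0,T]$, then*

$$\mathbb E\int_I\mathbf 1\{X\le q\}\,dt\le CU+C\,\mathbb E\int_I\mathbf 1\{X>q\}\,dt.$$

**Lemma 3 (Baseline Bounds).** *We have $\overline{X^-}\le\sqrt R/2$ and $\underline Q\ge\sqrt R/8$. If $k-R\le\sqrt R$, then also $\underline Q\ge cB$.*

The last two lemmas concern Hold-and-Flush with any $q$ satisfying (2). A request *matures* when it has been open for time $\beta$. We cut time into *cycles*, each ending at the first shutdown after some request has matured in it. Statements about a cycle are conditional on the history at its start. Let $Y=(N-n_0-8q)^+$.

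**Lemma 4 (Upper Bounds on Cycle Integrals).** *Over any cycle but the first,*

$$\mathbb E\int Y\,dt\le\frac{C(A+q)^2}M,\qquad\mathbb E\int\mathbf 1\{Y>0\}\,dt\le\frac{C(A+q)}M,\qquad\mathbb E\int S\,dt\le CA.$$

*Over the first cycle, these expectations are finite.*

**Lemma 5 (Lower Bound on Cycle Length).** *Any cycle but the first lasts at least $H$ with probability at least $cq^2/(A+q)^2$.*

### 5.4. Proof of Theorem 1, Assuming the Main Lemmas

If $B>A$, then $k-R<\sqrt R$ and $G\le4B$, so Lemma 3 suffices. Assume $B\le A$.

Let $J$ be the expected number of rounds that start in $[0,T]$. All but the last of these rounds end by time $T$, so Lemma 1 gives

$$J\le C+C\,\frac MA\,T\,\langle\mathbf 1\{X>A/20\}\rangle_T.$$

Summing Lemma 2 over the same rounds gives $T\le CUJ+CT\langle\mathbf 1\{X>q\}\rangle_T$. Hence, for $\sqrt{R\beta}\le q\le A$ and $T\to\infty$,

$$1\le C\langle\mathbf 1\{X>q\}\rangle_T+C\,\frac{MU}A\,\langle\mathbf 1\{X>A/20\}\rangle_T+o(1).\tag{5}$$

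Choose

$$q=\max\big(A^{4/5}B^{1/5},\ A(\delta/M)^{1/4},\ \beta/50\big).$$

This lies in $[\sqrt{R\beta},A]$, and $G\le53q$.

We claim that $MU/A^2\le2/q$. The first term of $U$ contributes $M\beta/A^2\le1/A\le1/q$. If $q=\beta/50$, the second term vanishes. Otherwise $Mq^5=A^4R$ or $Mq^5=A^4\delta q$. In either case the second term contributes at most $Mq^4/[A^4(R+\delta q)]\le1/q$.

Markov's inequality in (5) now gives $\underline{X^+}\ge cq$. By (3) and Lemma 3,

$$cq\le\underline{X^+}\le\underline Q+\sqrt R/2\le5\underline Q.\qquad\blacksquare$$

### 5.5. Proof of Theorem 2, Assuming the Main Lemmas

Section 7.1 checks that the policy is on-demand. Let $\nu$ be the upper limit of the expected number of cycles started by time $T$, divided by $T$. At most $1+T/H$ of those cycles last at least $H$, so Lemma 5 gives

$$\nu\le\frac{C(A+q)^2(R+\delta q)}{q^4}.\tag{6}$$

The choice $q=\lceil4G\rceil$ satisfies (2). It also satisfies $B\le q$, $A^4B\le q^5$ and $A^4\delta/M\le q^4$. Using $\delta\le M$, we get

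$$\nu\,\frac{(A+q)^2}M\le C\Big(1+\frac{A^4}{q^4}\Big)\Big(B+\frac{\delta q}M\Big)\le Cq.$$

Summing Lemma 4 over cycles gives $\overline Y\le Cq$. It also gives $\overline S\le CA\nu\le CMAq/(A+q)^2$, which implies the stated bound on $\overline S$.

Since $X\le8q+1+Y$, by (3) it remains to show that $\mathbb E[N(T)]=o(T)$. For $t\le T$,

$$\mathbb E[N(T)]\le n_0+8q+\mathbb E[Y(t)]+R(T-t).$$

Averaging over $t\in[T-\sqrt T,T]$ gives $\mathbb E[N(T)]=O(\sqrt T)$. ∎

### 5.6. Proof of Theorem 3, Assuming the Main Lemmas

For the lower bound, take $q=\max(y,\sqrt{R\beta})$ in (5). Both indicators there are at most $\mathbf 1\{X>y\}$, and $MU/A\le1+1/p(q)$. Since $p(\sqrt{R\beta})\ge1$, the bound follows.

For the upper bound, if $y<50\max(B,\sqrt{R\beta})$, then $p(y)\ge A^3B/y^4\ge c$ and there is nothing to prove. Otherwise $q=\lceil y/10\rceil$ satisfies (2), and $X>y$ implies $Y>0$. By Lemma 4 and (6), the long-run fraction of such times is at most $C\nu(A+q)/M\le Cp(y)$. ∎

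## 6. Proof of Theorem 1's Three Main Lemmas

### 6.1. Two Random Walk Claims

Consider an epoch of deficit $d$. Let $W_d(t)$ count the arrivals, minus the points of $\Pi_1,\dots,\Pi_{R-d}$, in the $t$ time units after its start. This walk is independent of the past. It steps up at rate $R$ and down at rate $R-d$, and it equals $Q$ until $Z$ first changes.

Let $\tau_d$ be the time at which $W_d$ first hits $-1$. The epoch is long exactly when $\tau_d>\beta$. If it is short, the next epoch has deficit $d+1$. Thus each deficit occurs at most once in a round, and

$$\Pr(L=d)=\Pr(\text{the round has an epoch of deficit }d)\,\Pr(\tau_d>\beta).\tag{7}$$

**Claim 1 (Hitting Times).**

(a) *If $d\ge0$, then $\Pr(\tau_d=\infty)=d/R$. If $d=-z<0$, then $\mathbb E[\tau_d]=1/z$ and $\mathbb E[\tau_d^2]=2(R+z)/z^3$.*

(b) *The expected time that $W_d$ spends at any one level before $\tau_d$ is at most $1/R$.*

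(c) *For $t>0$, $\Pr(\tau_d>t)\le d^+/R+1/\sqrt{Rt}$.*

*Proof.* Part (a) lists standard gambler's-ruin and M/M/1 busy-period formulas. For (b), gambler's ruin shows that the expected time at level $y\ge0$ is $1/R$ if $d\ge0$, and $R^y/(R-d)^{y+1}$ if $d<0$.

For (c), let $W$ be the symmetric walk with both rates equal to $R$. By reflection, it avoids $-1$ up to time $t$ with probability $\Pr(W(t)\in\{0,1\})$. This is at most $1/\sqrt{Rt}$, since no atom of a Poisson$(x)$ law exceeds $1/(2\sqrt x)$.

If $d\le0$, then $W_d$ is dominated by $W$. If $0<d<R$, conditioning on $\tau_d<\infty$ exchanges the two rates up to time $\tau_d$, so the conditioned walk is dominated by $W$. Adding $\Pr(\tau_d=\infty)$ gives (c). The case $d=R$ is trivial. ∎

**Claim 2 (The Deficit Is Often Large).** $\Pr(L>\sqrt R)\ge1/6$.

*Proof.* By (7), $\Pr(L=d)\le\Pr(\tau_d>\beta)$. By Claim 1(c), the deficits with $|d|\le\sqrt R$ have total probability at most

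$$\frac{(\sqrt R+1)^2}{2R}+\frac{2\sqrt R+1}{\sqrt{R\beta}}\le0.815.$$

By Claim 1(a), the deficits $d=-z<-\sqrt R$ have total probability at most $\beta^{-2}\sum_z2(R+z)/z^3\le2/\beta^2$. The two bounds sum to less than $5/6$. ∎

### 6.2. Proof of Lemma 1: Every Round Risks a Large Backlog

**Building the backlog.** Fix $d>\sqrt R$. Let $\mathcal E$ be the event that

$$W_d(\beta/2+s)-W_d(\beta/2)\ge ds-d\beta/8\quad\text{for all }s\in[0,\beta/2].$$

Doob's inequality gives $\Pr(\mathcal E^c)\le64R\beta/(d\beta)^2\le0.64$. The event $\mathcal E$ is independent of $\{\tau_d>\beta/2\}$. By Claim 1,

$$\Pr(\tau_d>\beta/2)\le1.15\,d/R\le1.15\Pr(\tau_d>\beta).$$

Therefore $\Pr(\mathcal E^c\mid\tau_d>\beta)\le3/4$.

By Claim 2, with probability at least $1/24$ we have $L>\sqrt R$ and $\mathcal E$ holds in the long epoch. In that case, throughout $[\sigma-\beta/4,\sigma]$,

$$X=Q-L\ge L\beta/8-L>A/10.$$

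If $M=\sqrt R$, this interval has length $A/(4M)$ and we are done.

**Draining the backlog.** Otherwise $M=k-R<\sqrt R$. The drift of $X$ is then always at least $-M$, and (4) applies. Let $t=10^{-4}A/M$. The probability that $|\xi|$ reaches $A/40$ within time $t$ of $\sigma$ is at most $0.48B/A<1/2$.

If it does not, then $X>A/20>k-R$ throughout $[\sigma,\sigma+t]$. No shutdown can occur during this interval, so it belongs to the same round. ∎

### 6.3. Proof of Lemma 2: Upper Bound on Time With a Small Backlog

Call a time *low* if $X\le q$, and *high* otherwise.

**Step 1: Low time before $\sigma$.** An epoch of deficit $d$ contributes at most $\min(\tau_d,\beta)$. Integrating Claim 1(c) gives

$$\mathbb E[\min(\tau_d,\beta)]\le2\beta\max(d,\sqrt R)/R.$$

We sum the expected contributions over four ranges.

- Epochs with $d<-q$ contribute nothing, because $X\ge-d$ during them.
- Epochs with $-q\le d<-\sqrt R$ contribute at most $q/\sqrt R\le\beta$ in total, by Claim 1(a).
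- Epochs with $|d|\le\sqrt R$ contribute at most $(2\sqrt R+1)\cdot2\beta/\sqrt R\le5\beta$.
- For $d>\sqrt R$, the displayed bound is at most $2\beta\Pr(\tau_d>\beta)$. By (7), these epochs contribute at most $2\beta\sum_d\Pr(L=d)\le2\beta$.

The expected low time before $\sigma$ is thus at most $8\beta$.

**Step 2: A test function.** Fix nonnegative $C^2$ functions $\phi$ on $[-1,\infty)$ and $\psi$ on $\mathbb R$, with bounded first and second derivatives, such that:

- $\phi'\ge1$ and $\phi''\le-1$ on $[-1,2]$, and $\phi=0$ on $[3,\infty)$;
- $\psi'\le-1$ and $\psi''\le0$ on $(-\infty,2]$, and $\psi''\le-1$ on $[-2,2]$;
- $\psi$ is nonincreasing, $\psi\ge\phi$ on $[-1,\infty)$, and $\psi=0$ on $[4,\infty)$.

For instance, one can suitably extend $\phi(u)=16-(3-u)^2$ from $[-1,2]$ and $\psi(u)=100-(u+3)^2$ from $[-2,2]$.

In a state with $X=x$ and $Z-R=z$, we have $x\ge z$ and $|z|\ge\delta$. Define

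$$V(x,z)=\begin{cases}\dfrac{q^2}{R+\delta q}\,\psi(x/q),&z<0,\\[2ex]\dfrac{q^2}{R+zq}\,\phi(x/q),&z\ge0.\end{cases}$$

A setup completion raises $z$ and leaves $x$ unchanged, so it cannot increase $V$. Arrivals and departures give $V$ the drift

$$\mathcal LV=R\,[V(x+1,z)-2V(x,z)+V(x-1,z)]-z\,[V(x,z)-V(x-1,z)].$$

By the mean value theorem, for some $u,v$ within $1/q$ of $x/q$,

$$\mathcal LV=\frac{R\psi''(u)+|z|q\,\psi'(v)}{R+\delta q}\quad(z<0),\qquad\mathcal LV=\frac{R\phi''(u)-zq\,\phi'(v)}{R+zq}\quad(z\ge0).$$

Both expressions are always at most $C$, and both are at most $-1$ when $|x|\le q$. If $x<-q$, then $z<-q$, so $\mathcal LV\le-q^2/(R+\delta q)\le-1$. Hence $\mathcal LV\le-1$ at all low times.

Let $s$ be a stopping time in the long epoch. Apply Dynkin's formula from $s$ until the earlier of $T$ and the end of the epoch, keeping the old value of $z$ at the final shutdown. This is justified because $V$ is Lipschitz in $x$ and the jump rates are bounded. Since $V\ge0$, conditionally on the history at $s$,

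$$\mathbb E[\text{low time in }I\text{ after }s]\le V(X(s),Z(s)-R)+C\,\mathbb E[\text{high time in }I\text{ after }s].\tag{8}$$

**Step 3: The starting value of $V$.** Let $d_0=R-n_0$. Every other possible deficit has $|d|\ge1/2$. We consider three cases.

*Case $L<d_0$.* Take $s=\sigma$. For $z\ge1/2$, Claim 1 gives

$$\Pr(L=-z)\le\min\Big(\frac1{z\beta},\frac1{\sqrt R}\Big)\le\frac2{z\beta+\sqrt R}.$$

Since $q\le A$, we also have $V(x,z)\le Cq\beta/(z\beta+\sqrt R)$. The contribution of this case to the expected starting value is therefore at most

$$C\int_0^\infty\frac{q\beta\,dz}{(z\beta+\sqrt R)^2}=\frac{Cq}{\sqrt R}\le C\beta.$$

*Case $L=d_0$.* Until $Z$ changes, the queue follows $W_{d_0}$. By Claim 1(b), this period contributes expected low time at most $2q/R\le\beta$.

If the first change is a shutdown, the round is over. Otherwise let $s$ be the time of that change. Then $z\ge1/2$, so $V\le Cq$. Claim 1(c) gives $\Pr(L=d_0)\le1/\sqrt R$, so this case contributes at most $C\beta$.

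*Case $L=d>d_0$.* Take $s=\sigma$, and let $\eta=W_d(\beta)-W_d(\beta/2)-d\beta/2$. This centered difference of Poisson variables is independent of $\{\tau_d>\beta/2\}$. It satisfies $\mathbb E[\eta^2]\le R\beta\le q^2$ and $\mathbb E[\eta^4]\le4(R\beta)^2$.

On $\{L=d\}$ we have $W_d(\beta/2)\ge0$, so

$$X(\sigma)=W_d(\beta)-d\ge0.4d\beta-|\eta|.$$

Put $\ell=20q/\beta$. Since $q\ge\sqrt{R\beta}$, Claim 1(c) gives $\Pr(\tau_d>\beta/2)\le2\max(d,\ell)/R$. Also $\psi(u)\le C(4-u)^+$. The contribution of $d$ is thus at most

$$CH\,\frac{\max(d,\ell)}{R}\cdot\frac{\mathbb E[(4q-0.4d\beta+|\eta|)^+]}{q}.\tag{9}$$

There are at most $2\ell$ deficits in $[1/2,\ell]$, and none if $q<\beta/40$. For each of them, the last factor in (9) is at most $5$. Together they contribute at most $C\,\mathbf 1\{q\ge\beta/40\}\,Hq^2/A^2$.

For $d>\ell$, the expectation in (9) is at most

$$\mathbb E[(|\eta|-0.2d\beta)^+]\le\frac{\mathbb E[\eta^4]}{(0.2d\beta)^3}\le\frac{CR^2}{\beta d^3}.$$

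These deficits are at least $1/2$ and spaced one apart, so $\sum d^{-2}\le3/\ell$. Together they contribute at most $CHR/q^2\le C$.

Adding Step 1 to (8) and the three cases proves the lemma. ∎

### 6.4. Proof of Lemma 3: Baseline Bounds

**Comparison with systems without setup.** Since $Z\le\min(N,k)$, the process $N$ dominates the ordinary M/M/k queue, and hence the M/M/∞ queue. The latter has limiting law Poisson$(R)$, which gives $\overline{X^-}\le\sqrt R/2$.

By (3), $\underline Q$ is at least the M/M/k average queue length. This equals $P_QR/(k-R)$, where $P_Q$ is the Erlang-C probability. Erlang's formula gives

$$\frac1{P_Q}\le1+\frac{1-\rho}{\Pr(\mathrm{Poisson}(R)=k)}.$$

If $k-R\le\sqrt R$, Stirling's formula bounds the right side by $C$. Hence $\underline Q\ge cB$.

**The bound $\sqrt R/8$.** Let $r=\lceil\sqrt R\rceil$ and $g(y)=\sum_{i>y}(1-i/r)^+$. Let $F(t)$ be $g(Q(t))$ plus the number of shutdowns up to time $t$.

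A departure adds $(1-Q/r)^+$ to $F$, and an arrival subtracts $(1-(Q+1)/r)^+$. Setup completions do not decrease $F$. Its drift is therefore at least

$$\frac Rr\mathbf 1\{Q<r\}-(R-Z)^+\ge\frac Rr-2Q-X^-.$$

Here we used $\mathbf 1\{Q<r\}\ge1-Q/r$ and $R-Z=Q-X$.

The number of shutdowns by time $T$ is at most the number of completed setups, which is at most $\beta^{-1}\int_0^TS\,dt\le\int_0^TQ\,dt$. Since $g$ is bounded, we obtain $R/r\le3\underline Q+\sqrt R/2$. Finally $R/r\ge0.9\sqrt R$, so $\underline Q\ge\sqrt R/8$. ∎

## 7. Proof of Theorem 2's Two Main Lemmas

### 7.1. Basic Properties of Hold-and-Flush

**The policy is on-demand.** A flush request can be open only while a hold request is open. A hold request therefore opens with $S=0$ and $Z<n_0$.

While a flush request is open, $Z+S=n_1\le N$. While the only open request is an immature hold request, $Z+S=n_0\le N$. At all other times $S=0$. Thus $S\le Q$ always. Also $Z\le n_1\le2R$, so (4) applies.

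**The shape of a cycle.** The number $Z$ rises only when a request matures, and it then equals that request's target. A shutdown takes $N$ below the previous value of $Z$. Hence no shutdown occurs while a flush request or an immature hold request remains open.

It follows that a request can mature only in the cycle in which it opened. A matured request cannot close before the next shutdown, so at most one request of each kind matures in a cycle. Every cycle but the first starts a round, with $N=Z\in\{n_0-1,n_1-1\}$.

**The largest deficit.** Let $D$ be the maximum of $(R-Z)^+$ over a cycle other than the first. Let $d_1=R-n_0+1\in[1/2,3/2]$.

In the cycle, $Z$ is nonincreasing until a request matures, and is at least $n_0$ afterward. So $D\ge d_1+j$ requires the walks of the epochs with deficits $d_1,\dots,d_1+j-1$ all to hit $-1$. By Claim 1(a), for integers $j\ge1$ with $d_1+j\le R$,

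$$\Pr(D\ge d_1+j)\le\prod_{i=0}^{j-1}\Big(1-\frac{d_1+i}R\Big)\le e^{-j^2/(2R)}.\tag{10}$$

For larger $j$ the probability is zero. In particular, $\mathbb E[D^2]\le CR$. The bound (10) also holds conditionally on the history when the cycle reaches $N=Z=n_0-1$.

### 7.2. Proof of Lemma 4: Upper Bounds on Cycle Integrals

Give each request the *weight* $w=1+d^2/R$, where $d=(R-Z)^+$ at the moment it opens. We bound the expected total weight in a cycle, and then the cost of a request in terms of its weight.

**Requests that open with $Z\le n_0$.** Until such a request matures or closes, the drift of $N$ is at least $-1/2$. Since $n_1-n_0\le q$, closing requires $N$ to fall by more than $4q$. To close within time $\beta$, it therefore needs $|\xi|\ge3q$.

By (2) and (4), the request matures with conditional probability at least $1/2$. So the expected total weight of these requests is at most twice that of those that mature. At most two mature, which gives the bound $4(1+\mathbb E[D^2]/R)\le C$.

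**Requests that open with $Z>n_0$.** These are flush requests of weight $1$. They can open only before the first time in the cycle at which $Z\le n_0$. After that time, $Z$ exceeds $n_0$ only once a flush request has matured, and that request stays open until the cycle ends.

While $Z>n_0$, the process $N-n_0$ is a nonnegative supermartingale. It is at most $q$ at the start of the cycle and whenever a flush request closes. It must reach $8q$ for another request to open, which has conditional probability at most $1/8$. The expected number of these requests is thus at most $1/7$.

The expected total weight is therefore at most $C$. In the first cycle, the same argument with $D\le R$ gives a finite bound.

**The cost of setups.** A request starts at most $d+2\sqrt R$ setups, each running for at most $\beta$. Its contribution to $\int S\,dt$ is at most $CAw$.

**The cost of a flush request.** We have $Y=0$ unless a flush request is open. While it is open, the drift of $N$ is at most $d$. By (4), its first $\beta$ time units contribute at most $\beta(d\beta+q)$ to $\mathbb E\int Y\,dt$.

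Let $K=N-n_1+1$ at the moment it matures, with $K=0$ if it never does. By (4), $\mathbb E[K^2]\le C(q+d\beta)^2$.

From maturity until closing, $N-n_1+1$ bounds $Y$ from above. It evolves as an M/M/1 busy period started by $K$ jobs, with arrival rate $R$ and service rate $R+m$, where $m=n_1-R\ge M$. Given $K$, the expected length and time integral of this busy period are

$$\frac Km\qquad\text{and}\qquad\frac{K(K+1)}{2m}+\frac{KR}{m^2}.$$

Now $R/m\le B\le q$, $\beta\le A/M$ and $d\beta\le A\sqrt w$. So the request stays open for expected time at most $Cw(A+q)/M$. It contributes at most $Cw(A+q)^2/M$ to $\mathbb E\int Y\,dt$.

Summing over the requests in the cycle proves all three bounds. ∎

### 7.3. Proof of Lemma 5: Lower Bound on Cycle Length

**Reaching a deficit.** A request can mature only in a long epoch. By Claim 2, with probability at least $1/6$ the cycle reaches $N=Z=n_0-1$ before any request matures. No request is open at that moment.

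**Being lucky.** From there, $N$ has drift at least $1/2$ until it reaches $n_0+4q$, so a hold request opens almost surely. Apply (10) with $j=\lceil q/(2\beta)\rceil$. With probability at least

$$1-e^{-q^2/(8A^2)}\ge\frac{q^2}{8(A+q)^2},$$

the deficit when the request opens is at most $d_1+j-1\le3/2+q/(2\beta)\le q/\beta$.

**Holding.** Suppose this happens. As long as $N$ then stays in $(n_0,n_0+8q)$, no shutdown occurs and no flush request opens. The drift of $N$ lies in $[0,q/\beta]$ for the first $\beta$ time units, and has absolute value $\delta$ afterward.

Up to time $H$, the integrated drift is therefore at most $q+\delta H\le2q$ in absolute value. Leaving the interval within time $H$ requires $|\xi|\ge2q$. By (4), this has probability at most $3RH/(4q^2)\le3/4$.

Multiplying the three conditional probabilities, the cycle lasts at least $H$ with probability at least $q^2/[192(A+q)^2]$. ∎

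## 8. Conclusion and Future Work

**Summary.** For $R\ge100$ and $\mu\beta\ge100$, the best on-demand policy has average queue length of order $G$, while Eager has order $A+B$. When $k\ge R+\sqrt R$ and the effect of whole servers is negligible, changing the starting rule lowers the exponent of $\mu\beta$ from $1$ to $4/5$. No on-demand policy lowers it further.

**Sharp constants.** We do not know the optimal leading constant, or how much postponing setups gains at moderate system sizes.

**Unknown or varying load.** Hold-and-Flush needs an accurate value of $R$. It would be useful to know how much of its advantage survives when the arrival rate drifts.

**Wider policy classes.** Lemma 2 relies on capacity not falling while jobs wait, and Lemma 1 relies on no setup surviving a shutdown. Relaxing either restriction gives a different control problem, whose optimal exponent may be smaller.
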